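# Complete Criteria for Clustering in Causal Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect that is not identifiable in a clustered causal graph may become identifiable when a cluster is opened. For transit clusters and multiple data sources, Tabell, Tikka and Karvanen gave a sufficient condition that excludes this and left its completeness open. We show that their condition is not necessary and replace it with an exact criterion. An effect is non-identifiable for every internal structure of the cluster if and only if it is non-identifiable when the cluster is a short directed path. Under a regularity assumption on conditioning, one path with two vertices suffices. If every data source also involves the cluster, the criterion reduces to the clustered graph supplied with experiments on the cluster. We derive a polynomial-time graphical test and prove a completeness result for it. Finally, we characterize the internal structures for which clustering preserves identifiability under all regular inputs.

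## 1 Introduction

Studies of the same system rarely record the same variables under the same conditions. Causal data fusion asks which causal effects such studies determine together (Bareinboim and Pearl, 2016). Complete algorithms exist when every study records or intervenes on all variables (Lee et al., 2019; Kivva et al., 2022). For partially overlapping studies there are sound methods (Lee and Bareinboim, 2020; Tikka et al., 2021), but do-calculus is incomplete (Kivva et al., 2026). Non-identifiability is then proved by constructing models, and it is valuable to know when a construction for a small graph settles a large one.

Clustering replaces a group of vertices by one vertex. In the theory of cluster DAGs, non-identifiability in the clustered graph means non-identifiability for *some* internal structure (Anand et al., 2023), and three vertices per cluster suffice to check the rules of the calculus (Yvernes et al., 2025). An analyst who wonders whether modeling a cluster in detail could help needs a different statement: non-identifiability for *every* internal structure, or for the one at hand.

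Tikka et al. (2023) introduced transit clusters to obtain statements of this kind. Nykänen et al. (2026) gave sufficient conditions for the wider class of coherent clusters, and Tabell et al. (2026b) showed how to find a subclass of these efficiently. These works concern one observational distribution. For multiple data sources, the strongest result we know is Theorem 18 of Tabell et al. (2026a): if their algorithm VerifyInputs accepts the clustered inputs, non-identifiability holds for every internal structure. It gives no conclusion for rejected inputs. Karvanen (2026) uses such invariance as a hypothesis when extending non-identifiability constructions.

In this paper, we replace the sufficient condition by a necessary and sufficient one (Theorem 6), valid for all compatible inputs. We then give a graphical test in which the back-door condition of VerifyInputs is weakened to the absence of a bidirected path from the cluster to a child (Theorem 8). For a known internal structure, we give exact reductions to one or two vertices, including cases where ordinary clustering loses identifiability (Theorem 10). All results concern identifiability itself and do not assume completeness of do-calculus.

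Several ideas come from earlier work. Tikka et al. (2023) and Tabell et al. (2026a) used the two-vertex path as a counterexample; we show that for regular inputs it is the extreme case. Passing a noisy copy of a variable through the cluster is due to Tabell et al. (2026a). Our split distributions are those of Shpitser and Pearl (2009) and Richardson and Robins (2013); see also Ansanelli et al. (2024). The parity constructions descend from the hedge construction of Shpitser and Pearl (2006).

Section 2 fixes the notation. Sections 3 and 4 treat clusters with unknown and known internal structure, respectively. Section 5 gives examples, one of which shows that Theorem 17 of Tabell et al. (2026a) needs an additional assumption. Section 6 concludes, and the proofs are in the appendices.

## 2 Notations and Definitions

A causal graph $\mathcal G$ is a DAG over $\mathbf V\cup\widetilde{\mathbf U}$, where the members of $\widetilde{\mathbf U}$ are independent latent roots. A model gives each vertex a conditional distribution, or *kernel*, given its parents. A kernel may ignore some parents. All variables have finite ranges, which are not fixed in advance, and all models satisfy $p(\mathbf v)>0$. A member of $\mathbf V$ need not appear in any data source. The graph $\mathcal G[\overline{\mathbf B},\underline{\mathbf Z}]$ lacks the edges into $\mathbf B$ and out of $\mathbf Z$.

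**Definition 1 (Identifiability).** A *witness* for a query and input distributions $\mathcal I$ in $\mathcal G$ is a pair of models that agree on $\mathcal I$ but not on the query. The query is *identifiable* from $(\mathcal G,\mathcal I)$ if there is no witness.

The *latent projection* of a DAG onto a set $\mathbf O$ has an edge $A\to B$ if there is a directed path from $A$ to $B$ with no interior vertex in $\mathbf O$. It has $A\leftrightarrow B$ if a *common cause* outside $\mathbf O$ has such paths to both. Its *c-components* are the components formed by bidirected edges. For $\mathbf H\subseteq\mathbf O$, let $Q[\mathbf H]=p(\mathbf h\mid \mathrm{do}(\mathbf o\setminus\mathbf h))$. We use two facts that hold when $p(\mathbf o)>0$ (Tian and Pearl, 2002a,b; Huang and Valtorta, 2006).

- **(Q1)** For a c-component $\mathbf D$, $Q[\mathbf D]$ is the product over $V\in\mathbf D$ of the conditional probabilities of $V$ given its predecessors in a topological order of $\mathbf O$.
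- **(Q2)** $Q[\mathbf H]$ determines $Q[\mathbf H']$ if $\mathbf H'$ is an ancestral set or a c-component of the subgraph induced by $\mathbf H$.

Let $\mathbf T$ be a transit cluster (Tabell et al., 2026a, Definition 13). Its *receivers* are the members with parents outside $\mathbf T$, and its *emitters* $\mathbf E$ are the members with children outside $\mathbf T$. We need only the following properties. All receivers have the same outside parents $\mathbf W$, and all emitters have the same outside children. If both kinds of vertices exist, a directed path inside $\mathbf T$, possibly of length zero, leads from a receiver to an emitter. Replacing $\mathbf T$ by one vertex $T$ gives a DAG $\mathcal G'$.

Inputs are *compatible* with $\mathbf T$ if $\mathbf E\subseteq\mathbf V$ and each input has one of the forms below. Here $\mathbf A_i,\mathbf B_i,\mathbf C_i$ lie outside the cluster and $\mathbf E\subseteq\mathbf S_i\subseteq\mathbf T\cap\mathbf V$.

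| Type | Input in $\mathcal I$ | Clustered input in $\mathcal I'$ |
|---|---|---|
| measuring | $p(\mathbf s_i,\mathbf a_i\mid \mathrm{do}(\mathbf b_i),\mathbf c_i)$ | $p(t,\mathbf a_i\mid \mathrm{do}(\mathbf b_i),\mathbf c_i)$ |
| intervening | $p(\mathbf a_i\mid \mathrm{do}(\mathbf s_i,\mathbf b_i),\mathbf c_i)$ | $p(\mathbf a_i\mid \mathrm{do}(t,\mathbf b_i),\mathbf c_i)$ |
| conditioning | $p(\mathbf a_i\mid \mathrm{do}(\mathbf b_i),\mathbf s_i,\mathbf c_i)$ | $p(\mathbf a_i\mid \mathrm{do}(\mathbf b_i),t,\mathbf c_i)$ |
| omitting | $p(\mathbf a_i\mid \mathrm{do}(\mathbf b_i),\mathbf c_i)$ | unchanged |

A conditioning set is *upstream* under $\mathrm{do}(\mathbf b)$ if it contains no descendant of $T$ in $\mathcal G'[\overline{\mathbf B}]$. A *query* is a distribution $p(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf z)$ or $p(\mathbf y\mid \mathrm{do}(t,\mathbf x),\mathbf z)$, where $\mathbf X,\mathbf Y,\mathbf Z$ lie outside the cluster and $\mathbf Z$ is upstream under $\mathrm{do}(\mathbf x)$. In $\mathcal G$, we read $\mathrm{do}(t)$ as $\mathrm{do}(\mathbf e)$. This class includes the queries $p(\mathbf y\mid\mathrm{do}(\mathbf x))$ of Tabell et al. (2026a). Clustering is *identification invariant* for a query if the query is identifiable from both or neither of $(\mathcal G,\mathcal I)$ and $(\mathcal G',\mathcal I')$.

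## 3 Clusters with Unknown Internal Structure

Here only the clustered problem is given. The proofs for this section are in Appendices A and B.

### 3.1 Basic Concepts of Unclustering

**Definition 2 (Unclustering).** An *unclustering* of $(\mathcal G',\mathcal I')$ is a graph with a transit cluster and compatible inputs whose clustering gives $(\mathcal G',\mathcal I')$.

In a *path unclustering*, the cluster is $T_0\to\dots\to T_\ell$, with sole receiver $T_0$ and sole emitter $T_\ell$. Measuring inputs contain the whole path, intervening inputs contain only $T_\ell$, and each conditioning input contains $T_\ell$ and at most one other vertex of the path.

The *two-vertex unclustering* has the cluster $R\to T$, with $R$ present exactly in the measuring inputs.

**Definition 3 (Regular and covering inputs).** The inputs are *regular* if $\mathbf C_i$ is upstream in every measuring input and every conditioning input satisfies
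$$(\mathbf A_i\perp\!\!\!\perp T\mid\mathbf B_i,\mathbf C_i)_{\mathcal G'[\overline{\mathbf B_i},\underline T]}.$$
They are *covering* if, in addition, rule 3 of do-calculus permits inserting $\mathrm{do}(t)$ into every omitting input.

Thus joint distributions from observational studies and experiments are always regular. They are covering if each of them measures or intervenes on the cluster, or contains none of its descendants.

From now on, $T$ has a parent and a child. Otherwise one emitter or receiver can take over the kernel of $T$, with the other members made independent fair coins. This transfers a witness to any unclustering with regular inputs.

Let $k(t\mid\mathbf w)$ denote the kernel of $T$ in a model of $\mathcal G'$. Events with conflicting value assignments have probability zero.

**Definition 4 (Split distribution).** Consider a measuring input with $\mathbf C_i$ upstream. Its *experiment* is $p(\mathbf a_i\mid\mathrm{do}(t,\mathbf b_i),\mathbf c_i)$. Its *split distribution*, with $\mathbf b_i$ and $\mathbf c_i$ suppressed on the left, is
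$$F_i(t,t',\mathbf a_i)=\sum_{\mathbf w}k(t\mid\mathbf w)\,p(\mathbf w,\mathbf a_i\mid\mathrm{do}(t',\mathbf b_i),\mathbf c_i).\tag{1}$$
Delete $\mathbf B_i$ from $\mathcal G'$ and project onto $\{T\}\cup\mathbf A_i\cup\mathbf C_i$. The input is *confounded* if a bidirected path joins $T$ to one of its children in this projection, and *unconfounded* otherwise.

In (1), $T$ takes the value $t$ while its children receive $t'$. Setting $t=t'$ gives the input, and summing over $t$ gives its experiment. The next lemma adapts the criterion of Tian and Pearl (2002a) and Shpitser and Pearl (2009) to conditional inputs.

**Lemma 5.** *An unconfounded measuring input determines its split distribution.*

### 3.2 Identification Based on Short Paths

For regular inputs, let $\mathcal I^+$ consist of $\mathcal I'$ and the experiments of all measuring inputs.

**Theorem 6 (Complete criterion).** *Let $n_c$ be the number of conditioning inputs. For any query, each of the following is necessary and sufficient for the query to be non-identifiable in every unclustering of $(\mathcal G',\mathcal I')$.*

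*(a) For arbitrary inputs: the query is non-identifiable in every path unclustering whose cluster has at most $\max\{3,n_c+2\}$ vertices.*

*(b) For regular inputs: the query is non-identifiable in the two-vertex unclustering.*

*(c) For covering inputs: the query is non-identifiable from $(\mathcal G',\mathcal I^+)$.*

Part (a) replaces infinitely many identification problems by finitely many. VerifyInputs accepts only regular inputs, so part (b) applies wherever the earlier theorem does. By part (c), opening the cluster under covering inputs can provide the experiments and nothing more.

**Corollary 7.** *For covering inputs, clustering is identification invariant for every query and every unclustering if and only if the experiment of each measuring input is identifiable from $(\mathcal G',\mathcal I')$.*

### 3.3 Verifying the Inputs Graphically

We need conditions on omitting inputs only if $T$ has a parent in $\widetilde{\mathbf U}$, because $k$ may then have zeros. For that case we use three conditions adapted from VerifyInputs.

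- **(O1)** Rule 3 permits inserting $\mathrm{do}(t)$ into the input.
- **(O2)** $\mathbf C_i$ is upstream, and $p(\mathbf a_i\mid\mathrm{do}(t,\mathbf b_i),\mathbf c_i)$ is a marginal of an input.
- **(O3)** $p(t)$ is a marginal of an input, $(\mathbf A_i\perp\!\!\!\perp T\mid\mathbf B_i,\mathbf C_i)$ holds in $\mathcal G'[\overline{\mathbf B_i},\underline T]$, and both $(T\perp\!\!\!\perp\mathbf C_i\mid\mathbf B_i)$ and $(T\perp\!\!\!\perp\mathbf B_i)$ hold in $\mathcal G'[\overline{\mathbf B_i}]$.

**Algorithm 1:** VerifyCluster$(\mathcal G',\mathcal I',T)$

1. If the inputs are not regular, return FALSE.
2. If some measuring input is confounded, return FALSE.
3. If $T$ has a parent in $\widetilde{\mathbf U}$ and some omitting input satisfies none of (O1)–(O3), return FALSE.
4. Return TRUE.

The algorithm uses only reachability, d-separation and comparisons of sets, so it runs in polynomial time.

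**Theorem 8 (Soundness and completeness).**

*(a) If VerifyCluster returns TRUE, clustering is identification invariant for every query and every unclustering.*

*(b) Suppose that the inputs are covering, or that they are regular and $T$ has no parent in $\widetilde{\mathbf U}$. Then VerifyCluster returns TRUE if and only if clustering is identification invariant for every subset of the inputs, every query and every unclustering.*

The necessity in (b) uses a single input and a query that intervenes on the cluster. For a fixed set of inputs and a fixed query, the exact answer is Theorem 6.

To compare the two algorithms, let $\mathbf D$ be the descendants of $T$ in $\mathbf A_i$. For a measuring input, VerifyInputs requires that $\mathbf C_i$ contain no descendant of $T$, and that the other variables of the input block all back-door paths from $T$ to $\mathbf D$. A confounded input violates this. Follow the bidirected path up to its first vertex in $\mathbf D$; every interior vertex is a conditioned collider.

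Hence VerifyCluster accepts everything that VerifyInputs accepts, with one exception: VerifyInputs does not require $\mathbf C_i$ to be upstream in (O2). This matters only if $T$ has a parent in $\widetilde{\mathbf U}$. The published argument mixes conditional distributions with weights that do not depend on $\mathbf c_i$, a step we can justify only for upstream $\mathbf C_i$. Theorem 6(b) still applies in that case. Section 5.1 gives inputs that only VerifyCluster accepts.

## 4 Clusters with Known Internal Structure

A particular cluster may reveal less than the two-vertex path. Form its *test graph* from $\mathcal G[\mathbf T]$ by adding vertices $V_{\rm in}$ and $V_{\rm out}$, edges from $V_{\rm in}$ to all receivers, edges from all emitters to $V_{\rm out}$, and the edge $V_{\rm in}\to V_{\rm out}$. The proofs for this section are in Appendix C.

**Definition 9 (Seals and cuts).** Let $\mathbf E\subseteq\mathbf S\subseteq\mathbf T\cap\mathbf V$, and project the test graph onto $\mathbf S\cup\{V_{\rm out}\}$. A *seal* is a non-empty set $\mathbf H\subseteq\mathbf S$ whose members all have both a directed and a bidirected path to $V_{\rm out}$ within $\mathbf H\cup\{V_{\rm out}\}$. The set $\mathbf S$ is *sealed* if it has a seal. A *cut* is a subset of $(\mathbf T\cap\mathbf V)\setminus\mathbf E$ that d-separates $V_{\rm in}$ from $\mathbf E$ in the test graph.

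A seal is essentially a hedge rooted at $V_{\rm out}$. To find one in polynomial time, restrict the projection alternately to the ancestors and to the c-component of $V_{\rm out}$. Every seal survives these steps, and whatever finally remains besides $V_{\rm out}$ is a seal.

The set $\mathbf E$ is always sealed, because the first emitter on a path from a receiver is a seal by itself.

**Theorem 10 (Exact reductions).** *Let $(\mathcal G,\mathcal I)$ be an unclustering with regular inputs. In each case below, it identifies exactly the same queries as the reduced problem.*

*(a) A sealed set $\mathbf S$ contains $\mathbf S_i$ for every confounded input, and either $\mathbf S=\mathbf T\cap\mathbf V$ or $T$ has no parent in $\widetilde{\mathbf U}$. The reduced problem is $(\mathcal G',\mathcal I')$.*

*(b) The inputs are covering, and no confounded input has a sealed $\mathbf S_i$. The reduced problem is $(\mathcal G',\mathcal I^+)$.*

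*(c) The set $J$ of confounded inputs whose $\mathbf S_i$ contains a cut is non-empty, and one sealed set contains $\mathbf S_i$ for all other confounded inputs. The reduced problem has the cluster $R\to T$, with $R$ present exactly in the inputs of $J$.*

**Corollary 11.**

*(a) Suppose that the inputs are covering and every measuring input contains $\mathbf T\cap\mathbf V$. Then $(\mathcal G,\mathcal I)$ identifies the same queries as $(\mathcal G',\mathcal I')$ if $\mathbf T\cap\mathbf V$ is sealed, and the same queries as $(\mathcal G',\mathcal I^+)$ otherwise.*

*(b) An internal structure, with its receivers and emitters, makes clustering identification invariant for all surrounding graphs, regular inputs and queries if and only if $\mathbf T\cap\mathbf V$ is sealed.*

A vertex that is both a receiver and an emitter is a seal. For regular inputs, part (b) is therefore the complete form of Theorem 19 of Tabell et al. (2026a). A path from a receiver to an emitter with a bidirected edge beside each directed edge is also a seal; compare the post-confounded paths of Karvanen (2026).

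## 5 Demonstrations

### 5.1 Incompleteness of VerifyInputs

Let $\mathcal G'$ be $W\to X\to T\to Y$ with $W\to Y$, where $W\in\mathbf V$. Work modulo 2. Let $W$ be a fair coin, and let $N_1,N_2,N_3$ be independent Bernoulli$(1/4)$ variables. In two models, set $X=W+N_1$ and $T=X+N_2$. In the first, $Y=W+T+N_3$. In the second, $Y$ is an independent copy of $N_1+N_2+N_3$. The models agree on $p(x,t)$, $p(x,y)$ and $p(t,y)$, but $p(Y=1\mid\mathrm{do}(x))$ equals $1/2$ and $7/16$, respectively.

For the inputs $\{p(x,t),p(x,y)\}$, VerifyInputs rejects the second input, whereas VerifyCluster returns TRUE. Thus $p(y\mid\mathrm{do}(x))$ is non-identifiable in every unclustering, clustering is invariant for all queries, and VerifyInputs is incomplete. The algorithms also differ for the single input $p(x,t,z,y)$ in the graph $X\to T\to Z\to Y$ with $T\leftrightarrow Y$.

For the inputs $\{p(x,t),p(t,y)\}$ in the first graph, $\mathcal I^+$ contains $p(y\mid\mathrm{do}(t))$, and
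$$p(y\mid\mathrm{do}(x))=\sum_t p(t\mid x)\,p(y\mid\mathrm{do}(t)).$$
Here the effect is identifiable from $\mathcal I^+$ but not from $\mathcal I'$.

### 5.2 Causal Model from an Atherosclerosis Study

Tabell et al. (2026a, Section 7.2) study the graph with edges $B\to L,S,M$; $L\to S,H,Y$; $S\to H,M$; $H\to M$; and $M\to Y$. The inputs are $p(b,m,s,y)$ and $p(b,h,m,s)$. They show that $p(y\mid\mathrm{do}(h))$ becomes identifiable for one internal structure of $M$. We can now decide every structure.

The witness of Section 5.1, with $(L,H,M)$ in place of $(W,X,T)$ and fair coins for $B$ and $S$, proves non-identifiability from $\mathcal I'$. From $\mathcal I^+$ we obtain
$$p(y\mid\mathrm{do}(h))=\sum_{b,s,m}p(m\mid b,h,s)\,p(b,s,y\mid\mathrm{do}(m)).$$
The inputs are covering, and only the first is confounded. By Theorem 10(a) and (b), the effect is identifiable exactly when the part of the cluster recorded by the first study is not sealed. The table lists some fully recorded structures.

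| Internal structure | Sealed | Identifiable |
|---|---|---|
| $R\to E$ | No | Yes |
| $R\to E$, $R\leftrightarrow E$ | Yes | No |
| $R\to N\to E$, $R\leftrightarrow E$ | No | Yes |
| $R_1\to E_1$, $R_2\to E_2$, $R_1\leftrightarrow E_2$, $R_2\leftrightarrow E_1$ | Yes | No |

### 5.3 The Role of Regularity

Theorem 17 of Tabell et al. (2026a) states that identifiability passes from the clustered graph to the original graph for all compatible inputs. Lemma 13 below proves this for regular inputs. Without an additional assumption, the statement fails.

Take $W\to Z_1\to Z_2\to Y$ with $W\to Y$ and $X\to Y$. Let the cluster be $\{Z_1,Z_2\}$ and the inputs be $p(y\mid\mathrm{do}(x),z_1,z_2)$ and $p(z_2)$. These inputs are compatible, and after clustering
$$p(y\mid\mathrm{do}(x))=\sum_t p(y\mid\mathrm{do}(x),t)\,p(t).$$
In the original graph, let all variables be binary, let $X$ and $Z_2$ be independent fair coins, and let $Y$ copy $W$ with error probability $1/4$. Choose the distribution of $(W,Z_1)$ so that $P(W=Z_1\mid Z_1)=3/4$, with $P(Z_1=1)=1/2$ in one model and $1/4$ in the other. The inputs agree, but $p(Y=1\mid\mathrm{do}(x))$ equals $1/2$ and $7/16$.

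## 6 Conclusion

We have characterized when a query is non-identifiable for every internal structure of a transit cluster. For regular inputs, the answer is given by one identification problem with one additional vertex. For covering inputs, it is given by the clustered graph with added experiments, and seals determine whether a fully recorded cluster supplies those experiments.

These results remove the dependence on the cluster, but the reduced identification problem must still be solved. We do not know whether the bound in Theorem 6(a) is tight or whether Theorem 6(c) extends to all regular inputs. Theorem 10 also leaves out some patterns of measurement, such as several sealed sets that lie in no common sealed set.

## Appendix A. Transferring Witnesses

For a model of an unclustering, let $K(\mathbf s\mid\mathbf w)$ be the distribution of $\mathbf S\subseteq\mathbf T$ generated by the kernels of the cluster when $\mathbf W=\mathbf w$. Suppose that $\mathbf S\supseteq\mathbf E$, and let $\mathbf e$ be the emitter part of $\mathbf s$. The outside kernels depend on the cluster only through $\mathbf e$, so the truncated factorization gives
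$$p(\mathbf s,\mathbf a,\mathbf c\mid\mathrm{do}(\mathbf b))=\sum_{\mathbf w}K(\mathbf s\mid\mathbf w)\,p(\mathbf w,\mathbf a,\mathbf c\mid\mathrm{do}(\mathbf e,\mathbf b)).\tag{2}$$
If $\mathbf C$ is upstream, $\mathrm{do}(\mathbf e)$ does not change the distribution of $(\mathbf W,\mathbf C)$, and hence
$$p(\mathbf s,\mathbf a\mid\mathrm{do}(\mathbf b),\mathbf c)=\sum_{\mathbf w}K(\mathbf s\mid\mathbf w)\,p(\mathbf w,\mathbf a\mid\mathrm{do}(\mathbf e,\mathbf b),\mathbf c).\tag{3}$$

**Proof of Lemma 5.** Fix $\mathbf a_i,\mathbf b_i,\mathbf c_i$. Let $\mathbf O=\{T\}\cup\mathbf A_i\cup\mathbf C_i$, and let $\mathbf D$ be the c-component of $T$ in the projection. The quantity $F_i(t,t',\mathbf a_i)\,p(\mathbf c_i\mid\mathrm{do}(\mathbf b_i))$ is a product of kernels summed over the unrecorded variables. In it, $t$ occurs only in the kernel of $T$, and $t'$ only in the kernels of its children.

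Unrecorded vertices with no directed path to $\mathbf O$ sum out. Each remaining unrecorded vertex reaches, through unrecorded vertices, members of exactly one c-component; assign it to that component. The unrecorded parents of a vertex are assigned to the same component as that vertex. The sum therefore factorizes over the c-components.

Since the input is unconfounded, no child of $T$ belongs or is assigned to $\mathbf D$. The sum thus has the form $\alpha(t)\beta(t')$ with $\alpha=Q[\mathbf D]>0$, and
$$F_i(t,t',\mathbf a_i)=p(t',\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i)\,\frac{\alpha(t)}{\alpha(t')}.$$
Apply (Q1) with all non-descendants of $T$ placed before $T$. The factors before $T$ cancel in the ratio. The other factors condition on all of $\mathbf C_i$, so the input determines them. ∎

**Lemma 12.** *For regular inputs, every conditioning input equals $p(\mathbf a_i\mid\mathrm{do}(\mathbf e,\mathbf b_i),\mathbf c_i)$ in every unclustering, including $\mathcal G'$ itself.*

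**Proof.** Fix $\mathbf e$ and $\mathbf b_i$. Define a distribution $\tilde p$ on $\mathcal G'[\overline{\mathbf B_i},\underline T]$ in which $T$ takes values $\mathbf s_i$ with kernel $K$ and its former children use $\mathbf e$. The assumed d-separation gives
$$\tilde p(\mathbf a_i\mid\mathbf s_i,\mathbf c_i)=\tilde p(\mathbf a_i\mid\mathbf c_i)=p(\mathbf a_i\mid\mathrm{do}(\mathbf e,\mathbf b_i),\mathbf c_i).$$
By (2), the left side is the input whenever $\mathbf s_i$ has emitter part $\mathbf e$. ∎

For regular inputs, we may therefore treat conditioning inputs as intervening inputs.

To *collapse* a model of $\mathcal G$, let $T$ be the vector $\mathbf E$, with kernel $k(\mathbf e\mid\mathbf w)=K(\mathbf e\mid\mathbf w)$. This gives a positive model of $\mathcal G'$ and preserves all queries.

**Lemma 13 (Collapsing).** *Suppose that two models agree on regular inputs $\mathcal I$. Then their collapsed models agree on $\mathcal I'$. Moreover, for each measuring input $i$:*

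*(a) If $\mathbf S_i$ is not sealed, they agree on its experiment.*

*(b) If $\mathbf S_i$ contains a cut, they agree on $F_i$, and both kernels $k$ are positive.*

**Proof.** Clustered measuring inputs are marginals of the original ones. The other inputs are unchanged, by Lemma 12.

(a) Fix $\mathbf b_i,\mathbf c_i$. In the test graph, let $V_{\rm in}$ have the distribution $p(\mathbf w\mid\mathrm{do}(\mathbf b_i),\mathbf c_i)$ and let $V_{\rm out}$ have the kernel $p(\mathbf a_i\mid\mathrm{do}(\mathbf e,\mathbf b_i),\mathbf w,\mathbf c_i)$. By (3), the input is the distribution of $(\mathbf S_i,V_{\rm out})$, which is positive. The experiment is $Q[\{V_{\rm out}\}]$. With no seal, the alternating restrictions after Definition 9 end at $\{V_{\rm out}\}$, so (Q2) determines the experiment.

(b) Let $\mathbf R$ be the cut. By d-separation, $K(\mathbf r,\mathbf e\mid\mathbf w)=K(\mathbf r\mid\mathbf w)\,q(\mathbf e\mid\mathbf r)$ for a kernel $q$. Summing (3) over $\mathbf a_i$ shows that $q(\mathbf e\mid\mathbf r)=p(\mathbf e\mid\mathrm{do}(\mathbf b_i),\mathbf r,\mathbf c_i)$. Thus $q$ is positive and determined by the input. It follows that $k(\mathbf e\mid\mathbf w)=\sum_{\mathbf r}K(\mathbf r\mid\mathbf w)q(\mathbf e\mid\mathbf r)>0$. By (1) and (3),
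$$F_i(\mathbf e,\mathbf e',\mathbf a_i)=\sum_{\mathbf r}\frac{q(\mathbf e\mid\mathbf r)}{q(\mathbf e'\mid\mathbf r)}\,p(\mathbf r,\mathbf e',\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i).\qquad∎$$

**Lemma 14 (Lifting).** *Let $(\mathcal G,\mathcal I)$ be an unclustering with regular inputs, and let $\mathbf S$ be sealed. Suppose that a query has a witness for $(\mathcal G',\mathcal I')$ such that*

*(i) both kernels $k$ are positive, and*

*(ii) for each confounded input, either $\mathbf S_i\subseteq\mathbf S$ or the two models agree on $F_i$.*

*Then the query has a witness for $(\mathcal G,\mathcal I)$. Condition (i) may be dropped if $\mathbf S=\mathbf T\cap\mathbf V$ and $T$ has a parent in $\widetilde{\mathbf U}$.*

**Proof.** We apply the same construction to both models.

*Choosing the edges.* Let $\mathbf H$ be a seal of $\mathbf S$. For each member of $\mathbf H$, choose one child in $\mathbf H\cup\{V_{\rm out}\}$ in the projection and call it the *successor*. Members with successor $V_{\rm out}$ are emitters, and at least one exists.

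Let $H_1,\dots,H_d$ be the members joined to $V_{\rm out}$ by a bidirected edge. These are exactly the members reached from $V_{\rm in}$ by a directed path with no interior vertex in $\mathbf S$. Extend these $d$ edges to a bidirected spanning tree of $\mathbf H\cup\{V_{\rm out}\}$. Every further tree edge has a common cause in $\mathbf T\setminus\mathbf S$. Indeed, if its common cause were $V_{\rm in}$, both ends would be among the $H_j$ and the tree would contain a triangle.

*Constructing the models.* Identify the range of $T$ with $\mathbb Z_m$. A *noise term* is drawn uniformly with probability $\eta$ and set to zero otherwise. To *send* a value along a directed path, give each interior vertex a new coordinate equal to the preceding value plus a fresh noise term. The last vertex reads the value from its predecessor. The paths used below realize edges of the projection, so their interiors avoid $\mathbf S$.

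1. Each $W\in\mathbf W$ gets an extra independent coordinate $\kappa^W$, uniform on $\mathbb Z_m^{d-1}$ and read only by receivers. Put $\kappa=(\kappa_2,\dots,\kappa_d)=\sum_W\kappa^W$.
2. Send $\kappa_j$ from $V_{\rm in}$ to $H_j$ for $j\ge2$, and send $\xi-\sum_{j\ge2}\kappa_j$ to $H_1$. The vertex after $V_{\rm in}$ on each path is a receiver and computes the value itself. The receiver on the path to $H_1$ draws $\xi$ from a kernel $\tilde k(\cdot\mid\mathbf w)$ specified below.
3. For each further tree edge, its common cause gets a new uniform coordinate, called a *key*. It sends the key to one end and its negative to the other.
4. Each member of $\mathbf H$ whose successor is in $\mathbf H$ sends its value to the successor.
5. Each member of $\mathbf H$ equals the sum of the values it receives plus a fresh noise term.

Unused members of the cluster, including those of $\mathbf S\setminus\mathbf H$, are independent fair coins. Let $\varphi(\mathbf e)$ be the sum of the members with successor $V_{\rm out}$. The outside children use $\varphi(\mathbf e)$ in place of $t$.

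For $H\in\mathbf H$, let $\rho_H$ be $H$ minus the sum of the members whose successor is $H$. The map $\mathbf h\mapsto\rho$ is triangular and hence bijective. The keys and the $\kappa_j$ cancel in the sum of its coordinates, so
$$\varphi(\mathbf E)=\sum_{H\in\mathbf H}\rho_H=\xi+N,$$
where $N$ is the sum of all $r$ noise terms. This sum is itself a noise term, with parameter $\varepsilon=1-(1-\eta)^r$. Set
$$\tilde k(t\mid\mathbf w)=\frac{k(t\mid\mathbf w)-\varepsilon/m}{1-\varepsilon}.$$
Under (i), one sufficiently small $\eta>0$ makes this a kernel in both models. In the exceptional case of the lemma, take $\eta=0$. The construction has three properties.

- **(L1)** Given $\mathbf w$ and $\kappa$, the variable $\varphi(\mathbf E)$ has distribution $k(\cdot\mid\mathbf w)$.
- **(L2)** $K(\mathbf s_i\mid\mathbf w,\kappa)=\sum_t\lambda_i(\mathbf s_i,t,\kappa)\,k(t\mid\mathbf w)$, with real coefficients $\lambda_i$ common to both models.
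- **(L3)** The average of $K(\mathbf s\mid\mathbf w,\kappa)$ over any one $\kappa^W$ is $\gamma\,k(\varphi(\mathbf e)\mid\mathbf w)$, with a constant $\gamma>0$ common to both models.

Property (L1) follows from the choice of $\tilde k$. Property (L2) holds because only the draw of $\xi$ depends on the model, and $\tilde k$ is linear in $k$ once we write $1=\sum_tk(t\mid\mathbf w)$.

For (L3), averaging makes $\kappa$ uniform. Regard $\kappa_j$ as a key on an edge between $H_1$ and $H_j$. The keys then lie on the edges of a spanning tree of $\mathbf H$. Their signed sums at the vertices run bijectively over the vectors with sum zero, as removing leaves shows. Given $\xi$ and the noise terms, $\rho$ is therefore uniform on the vectors with sum $\xi+N$. Thus $\mathbf S$ is uniform given $\varphi(\mathbf E)$ and $\mathbf w$, which proves (L3).

*Positivity.* If $\eta>0$, all kernels of $\mathbf T\cap\mathbf V$ are positive. The outside members of $\mathbf V$ have a positive distribution under every $\mathrm{do}(\mathbf e)$, so (2) gives $p(\mathbf v)>0$. If $\eta=0$, apply (L3) to a parent in $\widetilde{\mathbf U}$. By (2), $p(\mathbf v)$ is a positive constant times the clustered joint probability at $t=\varphi(\mathbf e)$.

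*Equality of inputs and difference of queries.* By (L1), the original outside coordinates have the same distribution as in the clustered model under every outside intervention. They are independent of the coordinates $\kappa^W$. Also, $\mathrm{do}(\mathbf e)$ acts on them as $\mathrm{do}(T=\varphi(\mathbf e))$, and $\varphi$ is onto. Hence all non-measuring inputs agree and the queries differ.

Consider a measuring input. If the models agree on $F_i$, then (3) and (L2) express the input as a linear function of $F_i$ with common coefficients. By Lemma 5, this covers every unconfounded input. In the remaining case, the input is confounded and $\mathbf S_i\subseteq\mathbf S$. Some parent $W$ then lies outside $\mathbf A_i\cup\mathbf B_i\cup\mathbf C_i$, so $\kappa^W$ is averaged out in (3). By (L3), the distribution obtained by measuring all of $\mathbf S$ is a common constant times the clustered input at $t=\varphi(\mathbf e)$. Marginalizing to $\mathbf S_i$ completes the proof. ∎

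## Appendix B. Proofs for Section 3

**Proof of Theorem 6(a).** Necessity is immediate. For sufficiency, fix an unclustering and a path $T_0\to\dots\to T_\ell$ in $\mathbf T$ from a receiver to an emitter. For each conditioning input, let $T_{j(i)}$ be the first vertex of this path in $\mathbf S_i$. Mark $T_0$, $T_\ell$ and all the $T_{j(i)}$. If $\ell\ge2$ and only two vertices are marked, mark a third.

The marked vertices define a path unclustering of the allowed size, in which conditioning input $i$ contains $T_{j(i)}$ and $T_\ell$. Take a witness for it. We insert the unmarked vertices of the path. If there are any, at least three vertices are marked.

*Inserting a vertex.* Let $q_1(v\mid u)$ and $q_2(v\mid u)$ be the kernels on one edge of the marked path. They are positive because $p(\mathbf v)>0$. Let $v$ have $m$ values, and insert a vertex with values $z$ in the same range. In the first model, use
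$$\tilde q_1(z\mid u)=\frac{q_1(z\mid u)-\varepsilon/m}{1-\varepsilon},\qquad n_1(v\mid z)=(1-\varepsilon)\mathbf 1\{v=z\}+\varepsilon/m.$$
For small $\varepsilon>0$, these are positive kernels whose composition is $q_1$. If there is no measuring input, treat the second model in the same way.

Otherwise, a measuring input determines the distribution of the inner marked vertices given the two ends. By (2), this distribution is proportional to the product of the edge kernels, whatever the input conditions on. Hence the product of the ratios $q_2/q_1$ over all edges is a function of the two ends alone. No edge joins the ends. Fixing all vertices except those of one edge therefore shows that
$$q_2(v\mid u)=\alpha(u)\,q_1(v\mid u)\,h(v)\tag{4}$$
for positive functions $\alpha$ and $h$. Put $\tilde h(z)=\sum_vn_1(v\mid z)h(v)$ and
$$\tilde q_2(z\mid u)=\alpha(u)\,\tilde q_1(z\mid u)\,\tilde h(z),\qquad n_2(v\mid z)=\frac{n_1(v\mid z)\,h(v)}{\tilde h(z)}.$$
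By (4), these are positive kernels whose composition is $q_2$. The distribution of $z$ given $(u,v)$ is the same in both models. The two new edges again satisfy (4), so the insertion can be repeated.

*Completing the models.* Let only $T_0$ read $\mathbf W$, let the outside children read only $T_\ell$, and make the rest of the cluster independent fair coins. The models are positive. Queries, omitting inputs and intervening inputs are unchanged.

Measuring inputs agree, because the added vertices have a common conditional distribution that depends only on the marked vertices. For a conditioning input, $K(\mathbf s_i\mid\mathbf w)$ is $K(t_{j(i)}\mid\mathbf w)$ times a factor free of $\mathbf w$. By (2), conditioning on $\mathbf s_i$ is then equivalent to conditioning on $(t_{j(i)},t_\ell)$, so these inputs also agree. ∎

**Proof of Theorem 6(b).** Necessity is immediate. Conversely, collapse a witness for the two-vertex unclustering. Its kernels $k(t\mid\mathbf w)=\sum_rK(r\mid\mathbf w)p(t\mid r)$ are positive. As $\{R\}$ is a cut, Lemma 13 gives agreement on $\mathcal I'$ and on every $F_i$. Lemma 14 with $\mathbf S=\mathbf E$ lifts this witness to any unclustering. ∎

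**Proof of Theorem 6(c).** The collapsed witness in the proof of (b) agrees on all experiments, which proves necessity. For sufficiency, take a witness for $(\mathcal G',\mathcal I^+)$. We turn it into a witness with positive kernels at $T$ that agrees on every $F_i$. Lemma 14 with $\mathbf S=\mathbf E$ then finishes the proof. The construction is motivated by the fact that, for a binary treatment, observation and experiment determine the effect on the treated (Pearl, 2009).

*Choosing a value.* Suppose first that the query does not intervene on $T$ and that $\mathcal G'[\overline{\mathbf X}]$ has a path $T\to V_1\to\dots\to V_\ell\in\mathbf Y$. Choose $t_0$ so that $p(t_0,\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf z)$ differs between the models for some $\mathbf x,\mathbf y,\mathbf z$. In all other cases the query equals $p(\mathbf y\mid\mathrm{do}(t,\mathbf x),\mathbf z)$. Choose $t_0$ at which it differs, and let $\ell=0$.

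*Constructing the models.* Make $T$ binary, with
$$k^*(1\mid\mathbf w)=\frac{1+k(t_0\mid\mathbf w)}3.$$
Every other vertex keeps its kernel, with the constant $t_0$ in place of $T$. In addition, $V_1,\dots,V_\ell$ each get an extra bit. This bit copies the preceding bit on the path, starting from the new $T$, with independent error probability $1/3$.

The original coordinates now follow the old model under $\mathrm{do}(t_0)$. Each bit takes either value with probability at least $1/3$ given its parents. The new models and the kernels $k^*$ are therefore positive.

*Equality of inputs.* When $T$ is intervened on, the extra bits are independent of the original coordinates and have the same distribution in both models. Because the inputs are covering, each non-measuring input equals $p(\mathbf a_i\mid\mathrm{do}(t,\mathbf b_i),\mathbf c_i)$ in every model of $\mathcal G'$. These inputs therefore still agree.

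For a measuring input, define from the old model
$$f=p(t_0,\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i),\qquad g=p(\mathbf a_i\mid\mathrm{do}(t_0,\mathbf b_i),\mathbf c_i).$$
Both are given by $\mathcal I^+$. Let $\beta$ be the conditional probability of the extra bits in $\mathbf A_i$ given those in $\mathbf C_i$, under $\mathrm{do}(t',\mathbf b_i)$. It is common to both models. By (1), the new split distribution is
$$F_i^*(1,t',\cdot)=\beta\,\frac{g+f}3,\qquad F_i^*(0,t',\cdot)=\beta\,\frac{2g-f}3.$$
Thus the split distributions agree, and so do the measuring inputs.

*Difference of queries.* If $\ell=0$, the new query is the old $p(\mathbf y\mid\mathrm{do}(t_0,\mathbf x),\mathbf z)$, which differs. Otherwise, the path avoids $\mathbf X\cup\mathbf Z$, and the new query includes the last bit. That bit is obtained from $T$ through a fixed invertible binary channel whose noise is independent of the original coordinates. The new query therefore determines both
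$$p^*(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf z)=p(\mathbf y\mid\mathrm{do}(t_0,\mathbf x),\mathbf z)$$
and
$$p^*(T=1,\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf z)=\tfrac13\,p(\mathbf y\mid\mathrm{do}(t_0,\mathbf x),\mathbf z)+\tfrac13\,p(t_0,\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf z).$$
It hence determines $p(t_0,\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf z)$ and must differ between the models. ∎

**Proof of Corollary 7.** By Lemma 13, identifiability passes from $\mathcal G'$ to every unclustering. If all experiments are identifiable, a witness for $\mathcal I'$ is a witness for $\mathcal I^+$, and Theorem 6(c) gives invariance. Conversely, each experiment is a query that is identifiable in the two-vertex unclustering, by Lemma 13(b). Invariance makes it identifiable in $\mathcal G'$. ∎

**Proof of Theorem 8(a).** Identifiability passes to every unclustering by Lemma 13. Take a witness for $(\mathcal G',\mathcal I')$. By Lemma 5, it agrees on every $F_i$. If $T$ has no parent in $\widetilde{\mathbf U}$, then $k(t\mid\mathbf w)=p(t\mid\mathbf w)>0$, and Lemma 14 applies with $\mathbf S=\mathbf E$.

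Otherwise, replace $k$ in both models by $(1-\varepsilon)k+\varepsilon g$. Here $g(t)=p(t)$ if $p(t)$ is a marginal of an input, and $g$ is uniform if not. The models remain positive, and by continuity the queries still differ for small $\varepsilon>0$. Distributions under $\mathrm{do}(t)$ do not change. Each $F_i$ becomes
$$(1-\varepsilon)F_i(t,t',\mathbf a_i)+\varepsilon\,g(t)\sum_{t''}F_i(t'',t',\mathbf a_i),$$
which is common to both models. It remains to check the omitting inputs.

- Under (O1), the input does not depend on $k$.
- Under (O2), it becomes $(1-\varepsilon)p(\mathbf a_i\mid\mathrm{do}(\mathbf b_i),\mathbf c_i)+\varepsilon\sum_tg(t)\,p(\mathbf a_i\mid\mathrm{do}(t,\mathbf b_i),\mathbf c_i)$ by (3). Both terms are common.
- Under (O3), do-calculus shows that it equals $\sum_tp(t)\,p(\mathbf a_i\mid\mathrm{do}(t,\mathbf b_i),\mathbf c_i)$ in every model, and our choice of $g$ preserves $p(t)$.

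The new kernels are positive, so Lemma 14 again applies. ∎

**Proof of Theorem 8(b).** Under the assumptions, only line 2 can reject the inputs or any subset of them. Acceptance thus passes to subsets, and part (a) gives one direction.

Suppose that input $i$ is confounded, through a path $T=D_0\leftrightarrow D_1\leftrightarrow\dots\leftrightarrow D_\ell$ with $T\to D_\ell$ in its projection. Its experiment is identifiable from this input alone in the two-vertex unclustering, by Lemma 13(b). We show that it is not identifiable from this input in $\mathcal G'$.

Work modulo 2, and send values as in Lemma 14 with $\eta=1/2$. A common cause of $D_{j-1}$ and $D_j$ sends a uniform key $K_j$ to both, and $T$ sends its value to $D_\ell$. Unused vertices are independent fair coins. In the first model, each $D_j$ is the sum of the values it receives and a fresh noise term. The second model is the same, except that $D_1$ ignores its copy of $K_1$ and $D_\ell$ ignores its copy of $T$.

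In both models, $(D_0,\dots,D_{\ell-1})$ is a bijective function of the keys given the noise terms. Also, $\Sigma=D_1+\dots+D_\ell$ is a sum of distinct noise terms, with more terms in the first model. The bias $\mathrm E(-1)^N$ is multiplicative over independent summands. We may therefore reduce the bias of the noise at $D_\ell$ in the second model so that $\Sigma$ has the same bias, lying in $(0,1)$, in both.

The models are positive and agree on $p(t,\mathbf a_i,\mathbf c_i\mid\mathrm{do}(\mathbf b_i))$. Under $\mathrm{do}(t,\mathbf b_i)$, the sum $\Sigma$ contains $K_1$ and is uniform in the first model, while it remains biased in the second. As $\mathbf C_i$ is upstream, its distribution still agrees. The experiments therefore differ. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 10.** (a) Lemma 13 collapses a witness, and Lemma 14 lifts one. If $T$ has no parent in $\widetilde{\mathbf U}$, condition (i) of Lemma 14 follows from positivity. Otherwise its exceptional case applies.

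(b) A collapsed witness agrees on the experiments of confounded inputs by Lemma 13(a), and on the other experiments by Lemma 5. It is thus a witness for $\mathcal I^+$. The converse is Theorem 6(c).

(c) Take a witness for either the original or the reduced problem. In both problems, every input of $J$ contains a cut. By Lemma 13(b), the collapsed witness has positive kernels $k$ and agrees on $F_i$ for $i\in J$. Lemma 14 lifts it to the other problem, using the given sealed set in $\mathcal G$ or the sealed set $\{T\}$ in the reduced graph. ∎

**Proof of Corollary 11.** Part (a) follows from Theorem 10(a) and (b). Sufficiency in part (b) follows from Theorem 10(a) with $\mathbf S=\mathbf T\cap\mathbf V$.

For necessity, suppose that $\mathbf T\cap\mathbf V$ is not sealed. Substitute the cluster for $T$ in the first graph of Section 5.1, and let the inputs $p(x,t)$ and $p(t,y)$ both measure all of $\mathbf T\cap\mathbf V$. That section shows that $p(y\mid\mathrm{do}(x))$ is identifiable from $\mathcal I^+$ but not from $\mathcal I'$. By part (a), it is identifiable before clustering but not after. ∎
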